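# The Limits of Expansion for Bidirectional BFS on Scale-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bläsius and Wilhelm showed that bidirectional breadth-first search achieves a polynomial speedup if both search spaces grow by a factor $b>1$ per step on a common fraction $c$ of the distance. Their theorem also needs a constant upper bound on the growth per step, which hubs violate. We determine what remains when this upper bound is replaced by a bound on the tail of the degree distribution.

Let $0<c<1$, and fix a tail bound that allows unbounded degrees and is no heavier than some power law with exponent above 2. Let $h$ and $D$ be the asymptotically smallest radius and diameter that it permits. We prove a speedup of $b^{(c-o(1))h}$ for each such pair and of $b^{(c-o(1))D}$ on average, and we show that neither exponent can be improved by a constant factor. The lower bounds hold on expanders, for every randomized algorithm with adjacency-list access, and for every constant approximation factor. In particular, on power-law networks this form of expansion guarantees only a polylogarithmic speedup, even if every pair of vertices has it.

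**Keywords:** scale-free networks · bidirectional BFS · expansion overlap · query lower bounds · distribution-free analysis

## 1 Introduction

On many scale-free networks, a bidirectional breadth-first search (BFS) finds a shortest path after exploring a small part of the graph. This has been proved for several random graph models [3,6,8]. Bläsius and Wilhelm [4] gave an explanation that needs no randomness. They define the *expansion overlap* of a pair $s,t$, which counts the steps in which the searches from $s$ and from $t$ both grow by a factor $b>1$. Suppose that the overlap is at least $c\cdot d(s,t)$, that $s$ and $t$ have degree at most $m^\delta$, and that no step costs more than $b^+$ times its predecessor. Then the cost is $\tilde O(m^{1-\varepsilon})$ with $\varepsilon=c(1-\delta)/(\log_b b^++c)$ [4, Corollary 1].

The parameter $b^+$ fits scale-free networks badly. If a search meets a hub of polynomial degree early, then $b^+$ is polynomial and the bound is trivial. Moreover, if $b^+$ bounds the growth from every vertex, then all degrees are at most $(b^+)^2$. Indeed, every vertex $v$ then has a neighbor $u$ of degree at most $b^+$, and $\deg(v)\le b^+\deg(u)$.

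A power law also limits how fast a search can grow, and so do lighter tails. We ask whether such a degree bound can take the place of $b^+$.

***Intuition.*** Expansion helps because the searches stop early. At distance $2r$, they meet after about $r$ steps each. Each search space could have kept growing for another $cr$ steps, so it covers at most a $b^{-cr}$ fraction of the graph. This estimate is weak for small $r$. In that case the search is cheap unless it can reach much of the graph in $r$ steps. The worst case is thus the smallest $r$ for which this is possible.

With bounded degrees, this $r$ is logarithmic and the speedup is polynomial. With a power law, one step can turn a fraction $x$ of the vertices into a fraction $x^\gamma$, for a constant $\gamma<1$. Then $r=\Theta(\log\log n)$, and the speedup is polylogarithmic. A random vertex must first travel to the hubs, which doubles $r$.

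***Contribution.*** We turn this picture into matching bounds for a general class of degree tails, defined in Section 3.1. Each tail determines two explicit quantities $h\le D=o(\log n)$. Up to a factor $1+o(1)$, they are the least radius and the least diameter of a graph that obeys the tail bound up to a sufficiently large constant factor.

Fix $b>1$ and $0<c<1$, and consider pairs with overlap at least $c\cdot d(s,t)$. Every such pair costs at most $n\,b^{-(c-o(1))h}$ (Theorem 1). These pairs contribute at most $n\,b^{-(c-o(1))D}$ to the average cost over all pairs (Theorem 2).

Our main result is that both exponents are optimal (Theorem 3). For every $\varepsilon>0$ and every constant approximation factor, we construct expanders on which every algorithm needs $n\,b^{-(c+\varepsilon)h}$ queries for a designated overlapping pair. On other expanders, almost all pairs have the required overlap and a random pair needs $n\,b^{-(c+\varepsilon)D}$ queries. The constants in the tail bound and in the expansion of these graphs depend on the parameters, including $\varepsilon$.

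The table gives three examples, with $\gamma=\frac{\tau-2}{\tau-1}$ and $\kappa=\frac{c\ln b}{\ln(1/\gamma)}$.

| Degree tail | $h\sim$ | $D\sim$ | Average speedup $b^{cD}$ |
|---|---|---|---|
| power law, exponent $\tau>2$ | $\ln\ln n/\ln(1/\gamma)$ | $2h$ | $(\log n)^{2\kappa+o(1)}$ |
| log-normal, shape $\lambda$ | $\sqrt{2\ln n}/\lambda$ | $\sqrt3\,h$ | $e^{\Theta(\sqrt{\log n})}$ |
| exponential | $\ln n/\ln\ln n$ | $h$ | $n^{\Theta(1/\log\log n)}$ |

For power laws, *every* pair in the second construction has the required overlap. We also show that on such graphs, a polynomial speedup can force paths that are longer than optimal by a factor $\Omega(\log n/\log\log n)$ (Theorem 4).

***Related work.*** The closest result is the linear-time example of Bläsius and Wilhelm [4, Theorem 3]. It concerns one algorithm and one designated pair, which has no overlap. Their guarantee for an overlap of size $\Omega(\log n)$ [4, Theorem 1] does not involve $b^+$. It is consistent with our results, as our hard pairs have distance $o(\log n)$.

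Alon, Grønlund, Jørgensen and Larsen [1] analyze bidirectional BFS on regular spectral expanders and prove an $\Omega(\sqrt n)$ query bound on random regular graphs. Cerf et al. [8] find shortest paths between random vertices in time $n^{1/2+o(1)}$ on Chung–Lu graphs and geometric inhomogeneous random graphs with $\tau\in(2,3)$. By our results, a power law, constant conductance and linear overlap together imply no such bound.

Haeupler et al. [12] show that bidirectional BFS is instance-optimal on unweighted multigraphs up to a factor of the order of the maximum degree, among algorithms that are correct on all inputs. We also use the standard device of hiding a shortcut. Our bounds hold even for algorithms designed for the hard distribution.

Deterministic power-law bounds were studied by Brach et al. [7]. The greedy tree in Lemma 8, and the $\log\log n$ radius for power laws, go back to Cohen and Havlin [9].

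## 2 Preliminaries

Graphs are simple, undirected and connected, with $n$ vertices and $m$ edges. We write $\ell(v,k)$ for the set of vertices at distance exactly $k$ from $v$, and $N^k(S)$ for the *ball* of vertices at distance at most $k$ from $S$. The *volume* $\operatorname{vol}(S)$ is the sum of the degrees in $S$, and $\operatorname{ecc}(v)$ is the largest distance from $v$. In a Cartesian product $G_1\square G_2$, both degrees and distances are sums over the two coordinates.

Step $k$ of a BFS from $v$ costs $c_v(k)=\operatorname{vol}(\ell(v,k-1))$. The balanced bidirectional BFS performs $d=d(s,t)$ steps in total, always choosing the cheaper of the two available steps. Its cost $c_{\rm bi}(s,t)$ is at most $2m$.

A vertex $v$ is *$b$-expanding for $K$ steps* if $c_v(k+1)\ge b\,c_v(k)$ for $1\le k<K$. Let $S_1$ and $T_1$ be the largest such $K\le d$ for $s$ and $t$, respectively. The expansion overlap of [4] has size $S_1+T_1-d$. We call a pair $s\ne t$ *$(b,c)$-overlapping* if this size is at least $cd$.

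For lower bounds, the algorithm knows the vertex set, and a *query* returns the entire sorted adjacency list of any chosen vertex. Bidirectional BFS needs at most $c_{\rm bi}(s,t)+2$ queries. An $s$–$t$ path has *stretch* $\sigma$ if its length is at most $\sigma\, d(s,t)$.

The first lemma adapts the proof of [4, Theorem 1].

**Lemma 1.** *Fix $b>1$ and $c>0$. Let $s,t$ be $(b,c)$-overlapping and let $R\ge1$ be an integer. If $N^R(s)$ and $N^R(t)$ have volume at most $V$, then $c_{\rm bi}(s,t)\le 2RV+O(mR\,b^{-cR})$.*

*Proof.* Suppose that $i$ forward and $j$ backward steps have been made, with $i+j<d$. If $d\le2R$, then $\min\{i,j\}<R$, so the next step costs at most $V$.

Otherwise, use $(S_1-i-1)+(T_1-j-1)\ge cd-1$. One of the two available steps is followed by at least $(cd-1)/2$ expanding steps, and no step costs more than $2m$. The total is therefore at most $2md\,b^{-(cd-1)/2}$, which is $O(mR\,b^{-cR})$ for $d>2R$. ∎

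## 3 Performance Limits for Expanding Search Spaces

We first describe degree tails and prove the upper bounds. We then construct the hard instances. Some technical proofs are deferred to the appendix.

### 3.1 Degree Profiles and Basic Properties

A *degree profile* is a concave increasing bijection $\varphi:[0,1]\to[0,1]$ such that, as $x\to0$, we have $\varphi(x)/x\to\infty$ and $\varphi(x)=O(x^\gamma)$ for some $\gamma>0$. For $C\ge1$, a graph is *$(\varphi,C)$-bounded* if
$$\operatorname{vol}(S)\le Cn\,\varphi(|S|/n)\qquad\text{for every vertex set }S.$$
Such graphs have $m=\Theta(n)$.

The *power-law profile* with exponent $\tau>2$ is $\varphi(x)=x^\gamma$ with $\gamma=\frac{\tau-2}{\tau-1}$. Up to the constant $C$, it says that $O(nk^{1-\tau})$ vertices have degree at least $k$.

By concavity, $\varphi(x)/x$ is non-increasing, and $x\le Kx'$ implies $\varphi(x)\le K\varphi(x')$ for $K\ge1$. Define
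$$y_0=\tfrac12,\qquad y_k=\varphi^{-1}(y_{k-1}),\qquad \Delta_k=\frac{y_{k-1}}{y_k}=\frac{\varphi(y_k)}{y_k}.$$
As $\varphi(x)>x$ on $(0,1)$, the $y_k$ decrease to $0$. The $\Delta_k>1$ are non-decreasing and unbounded, so $y_k=e^{-\omega(k)}$. Our two parameters are
$$h(n)=\min\{k: y_k\le 1/n\},\qquad D(n)=\min_{1\le k\le h(n)}\big(2k+\log_{\Delta_k}(ny_k)\big).$$
The term for $k$ describes a core of $ny_k$ vertices of degree $\Delta_k$, with trees of depth $k$ attached.

**Lemma 2.** *The functions $h$ and $D$ are non-decreasing and unbounded, and $h\le D\le2h=o(\log n)$. The minimizing $k$ in $D(n)$ tends to infinity.*

A set is *negligible* if its size is at most $n\,e^{-\omega(h)}$. The rate may depend on our constants, but not on the particular graph or set. In a $(\varphi,C)$-bounded graph, a negligible set also has volume at most $n\,e^{-\omega(h)}$, since $\varphi(x)=O(x^\gamma)$.

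**Lemma 3.** *In a $(\varphi,C)$-bounded graph, $|N^k(S)|\le (C+1)^k\,n\,\varphi^k(|S|/n)$, where $\varphi^k$ is the $k$-fold iterate. For fixed $\eta>0$, the ball of radius $(1-\eta)h$ around any vertex is negligible.*

*Proof.* We have $|N^1(S)|\le|S|+\operatorname{vol}(S)\le(C+1)n\varphi(|S|/n)$. The first claim follows by induction and concavity. Since $1/n<y_{h-1}$, a ball of radius $k\le(1-\eta)h$ has at most $(C+1)^h\,n\,y_{h-1-k}=n\,e^{-\omega(h)}$ vertices. ∎

***Overview of the results.*** Lemmas 1 and 3 give the bound for single pairs. For the average, we show that almost every ball remains negligible for almost $D$ steps. For the lower bounds, we take about $b^{ch}$ or $b^{cD}$ copies of a graph with nearly minimal radius and diameter. We connect them by a slowly growing expander, which supplies the overlap. Each copy also gets one hidden entrance to a system of shortcuts.

### 3.2 Upper Bounds

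Fix $\varphi$, $C$, $b>1$ and $0<c\le1$.

**Theorem 1.** *In a $(\varphi,C)$-bounded graph, every $(b,c)$-overlapping pair satisfies $c_{\rm bi}(s,t)\le n\,b^{-(c-o(1))h}$.*

*Proof.* For fixed $\eta>0$, apply Lemma 1 with $R=\lfloor(1-\eta)h\rfloor$. By Lemma 3, the cost is at most $n\,e^{-\omega(h)}+O(nh\,b^{-c(1-\eta)h})$. As $\eta$ is arbitrary, the claim follows. ∎

The next lemma is a Moore-type bound for typical distances.

**Lemma 4.** *Fix $0<\eta<1$. In a $(\varphi,C)$-bounded graph, all vertices outside a negligible set have a negligible ball of radius $(1-\eta)D$.*

*Proof.* By Markov's inequality, it suffices to show that at most $n^2e^{-\omega(h)}$ pairs are within distance $(1-\eta)D$.

Let $j_0=\lceil\eta h/4\rceil$. For $j_0\le j\le h$, let $U_j$ consist of the $\lceil ny_j\rceil-1$ vertices of highest degree. The top $\lceil ny_j\rceil$ vertices have average degree at most $C\Delta_j$, so every vertex outside $U_j$ has degree at most $C\Delta_j$. Put
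$$W_j=\bigcup_{i=j}^hN^{i-j}(U_i).$$
Then $W_h=\emptyset$ and $N^1(W_{j+1})\subseteq W_j$. Lemma 3 gives $|W_j|\le e^{O(h)}ny_j$.

The *level* of $v$ is the least $j\ge j_0$ with $v\notin W_j$. Levels of adjacent vertices differ by at most one, and vertices of level $j$ have degree at most $C\Delta_j$. Let $\Pi_k=\Delta_{j_0}\cdots\Delta_{k-1}=y_{j_0-1}/y_{k-1}$, with $\Pi_{j_0}=1$. At most $e^{O(h)}n/\Pi_k$ vertices have level $k$.

As $W_{j_0}$ is negligible, we need only count paths of length $r\le(1-\eta)D$ with both ends at level $j_0$. Fix $r$ and the sequence of levels, for which there are $e^{O(h)}$ choices. Let $k$ be the highest level in the sequence, and fix a position where it occurs.

Choose the vertex at this position and extend the path in both directions. The number of extensions is at most a product of $r+2$ degree bounds, one for each position and a second one for the chosen position. Every level in $[j_0,k-1]$ occurs on both sides of that position. Hence the number of paths is at most
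$$e^{O(h)}\,\frac n{\Pi_k}\,\Pi_k^2\,\Delta_k^{\,r+2-2(k-j_0)}\le e^{O(h)}\,\frac n{y_k}\,\Delta_k^{\,r+2+2j_0-2k}\le e^{O(h)}\,n^2\,\Delta_k^{\,r+2+2j_0-D}.$$
The last step uses $ny_k\ge\Delta_k^{D-2k}$, which is the definition of $D$. The final exponent is at most $4-\eta h/2$, and $\Delta_k\ge\Delta_{j_0}\to\infty$. The count is thus $n^2e^{-\omega(h)}$. ∎

**Theorem 2.** *In a $(\varphi,C)$-bounded graph,*
$$\frac1{n^2}\sum_{(s,t)\ (b,c)\text{-overlapping}}c_{\rm bi}(s,t)\le n\,b^{-(c-o(1))D}.$$

*Proof.* Fix $\eta>0$. Pairs that contain an exceptional vertex of Lemma 4 contribute at most $2m\,e^{-\omega(h)}$. For all other pairs, use Lemma 1 with $R=\lfloor(1-\eta)D\rfloor$, and recall that $D\le2h$. ∎

### 3.3 Building Blocks for the Lower Bounds

The following two notions refer to families of graphs, with a constant $\delta>0$ independent of the size.

- A graph is an *expander* if $|N^1(S)\setminus S|\ge\delta\operatorname{vol}(S)$ whenever $|S|\le n/2$. This implies both constant vertex expansion and constant conductance.
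- A graph *spreads at rate $\beta$ up to $W$* if $|N^k(S)|\ge\delta\min\{\beta^k|S|,W\}$ for all $S$ and $k\ge0$. We omit $W$ if $W=n$.

For every even $q\ge8$ and every large $\nu$, there is a $q$-regular graph $X_q(\nu)$ on $\nu$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt q$ [11]. By the bounds of Tanner [14] and Alon and Milman [2], it has two properties:

- A set $S$ with $|S|\le\nu/q$ has at least $q|S|/5$ neighbors.
- A set $S$ with $|S|\le\nu/2$ has at least $|S|$ outgoing edges.

Thus $X_q(\nu)$ is an expander that spreads at rate $q/5$. Subdividing its edges lets us prescribe the rate.

**Lemma 5.** *For $1<b<b'$ there is $\beta>b$ with the following property. For every large $\nu$, some bounded-degree expander on $\Theta(\nu)$ vertices spreads at rate $\beta$, and its balls of radius $k$ have size $O(b'^{\,k})$.*

**Lemma 6.** *The Cartesian product of two bounded-degree expanders is an expander. If two graphs spread at rate $\beta>1$, their product spreads at every rate $\beta'\in(1,\beta)$.*

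Spreading controls balls only up to constant factors, while the overlap requires growth in every single step. A product with the hypercube $\mathcal Q_M$ of constant dimension $M$ closes this gap.

**Lemma 7.** *Let $G'$ be an expander that spreads at rate $\beta>b>1$ up to $W\le|V(G')|$. There are constants $M$ and $\delta'>0$ such that, whenever $|N^K_{G'}(v)|\le\delta'W$, every vertex $(v,w)$ of $G'\square\mathcal Q_M$ is $b$-expanding for $K$ steps.*

The last building block carries the degree tail. It also shows that Lemmas 3 and 4 are sharp.

**Lemma 8.** *Fix an even $q\ge8$. For every large $a$ there is a graph $F\supseteq X_q(a)$ on $\{1,\dots,a\}$ with the following properties, where $h=h(a)$ and $D=D(a)$.*

1. *$F$ is $(\varphi,O(1))$-bounded.*
2. *Vertex $1$ has eccentricity at most $h+1$, and $F$ has diameter at most $D+3$.*
3. *$F$ arises from a union of $O(1)$ forests by adding core edges, which at most triple each degree.*
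4. *For the power-law profile, $\deg(u)=\Theta((a/u)^{1-\gamma})$. Moreover, for fixed $\eta\in(0,1)$ and every vertex $x$, the ball of radius $\operatorname{ecc}(x)-3\eta h$ around $x$ is negligible.*

*Proof.* We take the union of $X_q(a)$, a tree, and a core with attached stars.

*The tree.* The parent of $v\ge2$ is the least $u$ with $2a\varphi(u/a)\ge v$. As $\varphi(x)\ge x$, we have $u<v$. Vertex $u$ has at most $2a\big(\varphi(\frac ua)-\varphi(\frac{u-1}a)\big)+1$ children. These bounds are non-increasing in $u$, so a set $S$ has tree volume at most $4a\varphi(|S|/a)$.

Let $I_j=\{1,\dots,\lceil ay_j\rceil\}$. All parents lie in $I_0$. Parents of vertices in $I_{j-1}$ lie in $I_j$, because
$$2a\varphi(|I_j|/a)\ge\max\{2ay_{j-1},2\}\ge|I_{j-1}|.$$
So every vertex is within distance $j+1$ of $I_j$. As $I_h=\{1\}$, we get $\operatorname{ecc}(1)\le h+1$.

*The core.* Let $k$ be the minimizer in $D(a)$. If $k=h$, then $D>2h-1$ and we add nothing. Otherwise $|I_k|\le2ay_k$. Put $z=\lceil\Delta_k\rceil$ and join each $u\in I_k$ to $zu,\dots,zu+z-1$ modulo $|I_k|$, omitting loops and repeated edges. This is a generalized de Bruijn graph [13], and its degrees are at most $2z$.

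In $j$ steps a core vertex reaches $z^j$ consecutive residues. The core therefore has diameter at most $\log_{\Delta_k}(ay_k)+1$, and $F$ has diameter at most $D+3$.

We also join each core vertex to $z$ vertices outside $I_k$, using disjoint sets for different core vertices. There is room for these stars, since $z|I_k|\le4ay_{k-1}=o(a)$ by Lemma 2. This gives property 3, because a bounded-degree graph is a union of $O(1)$ forests.

For $1\le u\le|I_k|$ we have $u/(2a)\le y_k$, so concavity gives
$$\Delta_k\,u\le2a\varphi(u/a).\tag{1}$$
The core and the stars thus add $O(a\varphi(|S|/a))$ to the volume of $S$. This proves property 1.

*Power laws.* The bound on the number of children and (1) give $\deg(u)=O(a\varphi(u/a)/u)=O((a/u)^{1-\gamma})$. If $2\varphi(u/a)\le1$, then $u$ has at least $2\gamma(a/u)^{1-\gamma}-2$ children. Together with $\deg(u)\ge1$, this gives the matching lower bound.

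Here $y_j=2^{-\gamma^{-j}}$ and $\gamma^{-h}=\Theta(\log a)$. Let $j=\lfloor(1-\eta)h\rfloor$ and $p=d(x,I_j)\le h+1$. Every vertex of $I_j$ is within distance $h-j$ of vertex $1$, so $\operatorname{ecc}(x)\le p+(1+\eta)h+2$.

Vertices outside $I_j$ have degree $O(\Delta_j)\le\exp(O((\log a)^{1-\eta}))$. Hence $|N^p(x)|\le\sqrt a$. By Lemma 3,
$$|N^{p+j}(x)|\le e^{O(h)}a^{1-\gamma^j/2}\le a\exp\big(O(h)-\Omega(\gamma^{-\eta h})\big),$$
which is negligible. Finally, $p+j\ge\operatorname{ecc}(x)-3\eta h$ for large $a$. ∎

### 3.4 Matching Lower Bounds

Fix $\varphi$, $b>1$, $0<c<1$, $\varepsilon>0$ and $\sigma\ge1$. Let $\eta=\min\{\varepsilon/10,(1-c)/4,1/6\}$, and let $a\to\infty$. We treat both lower bounds together by letting $H$ be either $h(a)$ or $D(a)$. In this section, "negligible" refers to subsets of $F$.

***Clusters.*** Take $F$ from Lemma 8 with $q>5b$. Let $Z$ be the set of its vertices whose ball of radius $(1-\eta)H$ is negligible. By Lemma 3 or Lemma 4, $|Z|=(1-o(1))a$.

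***Base graph.*** Let $B=B_1\square B_2$, with both factors from Lemma 5.

- $B_1$ has $\Theta(b^{(1+\eta)(c+6\eta)H})$ vertices, spreads at a rate above $b$, and has balls of size $O(b^{(1+\eta)k})$.
- $B_2$ has $\Theta(b^{\eta H})$ vertices and balls of size $O(b^{\eta k/(4\sigma)})$.

Write $|B|$ for the number of vertices. Then $|B|=O(b^{(c+9\eta)H})=o(a)$, and balls in $B$ have size $O((k+1)b^{(1+\eta)k})$. This gives the first of the following properties, and the second follows from the ball sizes in $B_2$.

- **(B1)** Balls of radius $(c+5\eta)H+1$ in $B$ have size $o(|B_1|)$.
- **(B2)** All but an $o(1)$ fraction of the pairs in $B$ have distance more than $3\sigma H$.

***Portals.*** In $F\square B$, call the copy of $F$ over $i\in V(B)$ *cluster $i$*. Choose $z_i\in Z$ independently and uniformly, and call $(z_i,i)$ the *portal* of cluster $i$.

Fix a tree $P$ on $V(B)$ with bounded degree and diameter at most $\eta H$. A balanced tree of sufficiently large constant degree works, as $|B|=e^{O(H)}$. For each edge of $P$, join the two corresponding portals by a *portal edge*. Call the resulting graph $G'$.

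The hard instance is $G=G'\square\mathcal Q_M$, where the constant $M$ is chosen below. It has $n=2^Ma|B|$ vertices, and only the portals are random.

**Lemma 9.** *For every choice of portals and every constant $M$, the graphs $G'$ and $G$ are $(\varphi,O(1))$-bounded expanders. Moreover, $G'$ spreads at a rate above $b$ up to $a|B_1|$.*

*Proof.* We argue for $G$, which includes $G'$ as the case $M=0$. The graph consists of $n/a$ disjoint copies of $F$ and a bounded-degree graph. If $S$ meets the copies in sets $S_i$, then Jensen's inequality gives
$$\operatorname{vol}(S)=O\Big(|S|+\sum_ia\varphi(|S_i|/a)\Big)=O\big(n\varphi(|S|/n)\big).$$

Without the core edges, $G$ is a union of $O(1)$ forests. All edges incident to $S$ lie inside $N^1(S)$, so Lemma 8(3) gives $\operatorname{vol}(S)=O(|N^1(S)|)$.

By Lemma 6, the spanning subgraph $X_q(a)\square B_1\square B_2\square\mathcal Q_M$ is an expander. So $|N^1(S)|=O(|N^1(S)\setminus S|)$ for $|S|\le n/2$, and $G$ is an expander.

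Finally, $G'$ is spanned by disjoint copies of $X_q(a)\square B_1$. Each spreads at a rate above $b$ by Lemma 6. Summing over the copies gives the last claim. ∎

We now take $M$ from Lemma 7, with $W=a|B_1|$.

Call $x\in V(F)$ *good* if $\operatorname{ecc}_F(x)\le H+3$ and the ball in $F$ of radius $\operatorname{ecc}_F(x)-3\eta H$ around $x$ is negligible. Lemmas 3 and 8 give the following.

- For $H=h$, vertex $1$ is good.
- For $H=D$, every vertex of $Z$ is good.
- For $H=D$ and the power-law profile, every vertex is good.

**Lemma 10.** *Let $a$ be large. For every choice of portals, any two distinct vertices $s,t$ of $G$ with good $F$-coordinates are $(b,c)$-overlapping and satisfy $d(s,t)\le3H$.*

*Proof.* Let $v=(x,i)$ be the projection of $s$ to $G'$, and let $p_s$ be its distance to the nearest portal. Its own cluster contains a portal, so $p_s\le\operatorname{ecc}_F(x)\le H+3$. Put $R=\lceil(c+2\eta)H\rceil\le(1-\eta)H$.

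We claim that $|N_{G'}^{p_s+R}(v)|=o(a|B_1|)$. Take a vertex $(x',j)$ in this ball and a shortest path to it from $v$. There are three cases.

1. *The path uses a portal edge.* After its last portal edge, it makes at most $R$ steps in $F\square B$, starting from a portal. As portals have their $F$-coordinate in $Z$, this accounts for at most $|B|\cdot a\,e^{-\omega(h)}\cdot e^{O(h)}$ vertices.
2. *We have $d_F(x,x')\le\operatorname{ecc}_F(x)-3\eta H$.* As $x$ is good, this accounts for at most $|B|\cdot a\,e^{-\omega(h)}$ vertices.
3. *Neither holds.* Then $d_F(x,x')+d_B(i,j)\le\operatorname{ecc}_F(x)+R$, and so $d_B(i,j)\le R+3\eta H$. By (B1), this accounts for $o(a|B_1|)$ vertices.

Since $|B_2|=e^{O(h)}$, the claim follows. By Lemma 7, $s$ is $b$-expanding for $K_s=p_s+R$ steps. Likewise, $t$ is $b$-expanding for $K_t=p_t+R$ steps.

Let $g=\eta H+M$. The route through the portals gives $d=d(s,t)\le p_s+p_t+g\le3H$. The overlap is at least
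$$\min\{d,K_s\}+\min\{d,K_t\}-d=\min\{d,\;K_s,\;K_t,\;K_s+K_t-d\}.$$
For large $a$ we have $R\ge c(H+3)+g$. Thus $K_s\ge p_s+cp_t+g\ge cd$, and symmetrically $K_t\ge cd$. Also $K_s+K_t-d\ge2R-g\ge c(p_s+p_t)+g\ge cd$. ∎

**Lemma 11.** *Fix vertices $s,t$ of $G$ with $B$-coordinates $i,j$. A randomized algorithm with at most $Q$ queries outputs an $s$–$t$ path of length less than $d_B(i,j)$ with probability $O((Q+|B|)/a)$. This holds even if it knows everything except the portals.*

*Proof.* Mark the vertices of $G$ that project to portals. Every path of the stated length uses a portal edge and so contains a marked vertex. Unmarked vertices have the same adjacency lists in $G$ as in $G_0=F\square B\square\mathcal Q_M$.

Fix the random bits and run the algorithm on $G_0$, allowing at most $Q$ queries. Let $Y$ contain the queried vertices. If the output lists at most $|B|$ vertices, add them to $Y$ as well.

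The set $Y$ does not depend on the portals, and each of its vertices is marked with probability at most $1/|Z|$. If none is marked, the run on $G$ is identical and does not output a path of the stated length. A union bound finishes the proof. ∎

We can now state the main result. Its probabilities are over the graph, the algorithm and, in part 2, the pair.

**Theorem 3.** *Let $\varphi$ be a degree profile, and let $b>1$, $0<c<1$, $\varepsilon>0$ and $\sigma\ge1$. There is a constant $C$ such that each of the following holds for infinitely many $n$, for a suitable distribution on $(\varphi,C)$-bounded expanders with $n$ vertices.*

1. *A fixed pair $s,t$ is $(b,c)$-overlapping in every graph of the distribution. Every algorithm with at most $n\,b^{-(c+\varepsilon)h(n)}$ queries finds an $s$–$t$ path of stretch $\sigma$ with probability $o(1)$.*
2. *In every graph of the distribution, all but an $o(1)$ fraction of the pairs are $(b,c)$-overlapping. For the power-law profile, all pairs are. For uniformly random $s,t$, every algorithm with at most $n\,b^{-(c+\varepsilon)D(n)}$ queries finds an $s$–$t$ path of stretch $\sigma$ with probability $o(1)$.*

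*Proof.* Use $H=h(a)$ in part 1 and $H=D(a)$ in part 2. Both functions are non-decreasing, so the query budget is at most
$$2^Ma|B|\,b^{-(c+\varepsilon)H}=O(a\,b^{-\eta H})=o(a).$$

In part 1, choose $s$ and $t$ with $F$-coordinate $1$ and with $d_B(i,j)>3\sigma H$. In part 2, a random pair has good $F$-coordinates and satisfies the same inequality with probability $1-o(1)$, by (B2).

Lemma 10 gives the claimed overlaps. It also shows that a path of stretch $\sigma$ has length at most $3\sigma H<d_B(i,j)$. Lemmas 9 and 11 complete the proof. ∎

For power laws, the instances attain the degree bound at almost all ranks. Each vertex of $F$ has $n/a=(\log n)^{O(1)}$ copies. So by Lemma 8(4), the $i$-th largest degree of $G$ is $\Theta((n/i)^{1/(\tau-1)})$ for all $i\ge n/a$.

**Corollary 1.** *Let $\tau>2$, $b>1$, $0<c<1$ and $\kappa=c\ln b/\ln\frac{\tau-1}{\tau-2}$. Consider graphs that obey a power-law bound with exponent $\tau$ and in which all pairs are $(b,c)$-overlapping.*

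- *For every fixed constant in the power-law bound, bidirectional BFS has average cost at most $n/(\log n)^{2\kappa-o(1)}$.*
- *For every $\varepsilon>0$ and a sufficiently large constant in the bound, finding a shortest path between random vertices with constant probability requires $n/(\log n)^{2\kappa+\varepsilon}$ queries, even on expanders in this class.*

This follows from Theorems 2 and 3, since $D\sim2\ln\ln n/\ln(1/\gamma)$ (Appendix A.2).

### 3.5 The Price of a Polynomial Speedup

A larger base graph shows how much accuracy a polynomial speedup can cost.

**Theorem 4.** *Let $\tau>2$, $b>1$, $0<c<1$ and $0<\varepsilon<1/(\tau-1)$. There are $\delta>0$ and, for infinitely many $n$, distributions on expanders that obey a power-law bound with exponent $\tau$ and have the following properties. All pairs are $(b,c)$-overlapping, and the diameter is $O(\log\log n)$. For uniformly random $s,t$, every algorithm with at most $n^{1-\varepsilon}$ queries finds an $s$–$t$ path of length at most $\delta\log n$ with probability $o(1)$.*

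*Proof.* Use the construction with $H=D(a)$ and $\sigma=1$, but give $B_1$ order $\Theta(a^\varepsilon)$ and let $P$ be a star. Then $|B|=a^{\varepsilon+o(1)}\le a^{1-\gamma}$.

The $2^M$ copies of the star's center add $O(a^{1-\gamma})=O(n\varphi(1/n))$ to the volume of any nonempty set. A star is also a forest, so Lemma 9 remains valid.

Lemma 10 uses only (B1), $|B_2|=e^{O(h)}$, the bounded degree of $B$, and the bound on the diameter of $P$. All of these still hold. Hence all pairs are overlapping and the diameter is at most $3H=O(\log\log n)$.

As $B$ has bounded degree and $n^{\Omega(1)}$ vertices, almost all its pairs have distance more than $\delta\log n$, for a suitable $\delta>0$. Finally, $n^{1-\varepsilon}=a^{1-\varepsilon^2+o(1)}=o(a)$, so Lemma 11 applies. ∎

## 4 Discussion

No degree profile can replace the constant $b^+$ in the guarantee for relative overlap while keeping a polynomial speedup. This is already true for exponential tails. The speedup that survives is governed by the least radius of the profile for single pairs and by its least diameter on average.

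Our instances are artificial and do not contradict the experiments in [4]. They show that an explanation of polynomial speedups on scale-free networks needs more than the degree distribution, conductance and relative overlap. An overlap of logarithmic absolute size is one sufficient addition.

Three points remain open. We determine the exponents but not the lower-order factors. Our lower bounds do not cover $c=1$. For profiles other than power laws, we prove the overlap in Theorem 3(2) only for almost all pairs.

## A Appendix

### A.1 Omitted Proofs

**Proof of Lemma 2.** By definition, $h$ is non-decreasing and unbounded. From $1/n<y_{h-1}=e^{-\omega(h)}$ we get $h=o(\log n)$.

The term for $k=h$ in $D$ lies in $(2h-1,2h]$, because $1/\Delta_h<ny_h\le1$. For $k<h$ we have $ny_k>y_k/y_{h-1}\ge\Delta_k^{h-1-k}$, so the term is at least $h+k-1\ge h$. Thus $h\le D\le2h$. For fixed $k$ the term is $\Omega(\log n)$, so the minimizer tends to infinity.

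Finally, let $a\le n$ and let $k$ minimize $D(n)$. If $k\le h(a)$, the same $k$ gives $D(a)\le D(n)$. Otherwise $D(a)\le2h(a)\le2k-2\le D(n)$. ∎

**Proof of Lemma 5.** Choose an integer $L$ and an even $q\ge8$ with $5b^L<q\le b'^{\,L}$, and put $\beta=(q/5)^{1/L}$. Replace every edge of $X_q(\nu)$ by a path of length $L$. Assign each vertex to a nearest original vertex. This moves it by at most $L$, and each original vertex receives at most $qL$ vertices.

A ball of radius $k$ is assigned into a ball of radius $k/L+2$ in $X_q(\nu)$. Its size is thus $O(q^{k/L})=O(b'^{\,k})$.

A set $S$ is assigned to at least $|S|/(qL)$ original vertices. Hence
$$|N^{(j+1)L}(S)|\ge\min\{(q/5)^j|S|/(qL),\;\nu/q\},$$
which is spreading at rate $\beta$.

For expansion, consider a cut with $e$ edges. Let $S$ be a side that contains at most half of the original vertices, and let $S_0$ be the set of these. Each edge of $X_q(\nu)$ leaving $S_0$ yields a different cut edge, so $|S_0|\le e$. Every other vertex of $S$ lies on a subdivided edge that ends in $S_0$ or contains a cut edge. Thus $|S|\le|S_0|+L(q|S_0|+e)=O(e)$. As degrees are bounded, the graph is an expander. ∎

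**Proof of Lemma 6.** By the discrete Cheeger inequalities [2,10], bounded-degree graphs are expanders exactly if their second smallest Laplacian eigenvalue is $\Omega(1)$. For a Cartesian product, this eigenvalue is the minimum of those of the factors [5]. This proves the first claim.

For the second, let $\delta$ be a spreading constant for both factors. Choose $k$ with $\delta\beta^k/4\ge\beta'^{\,k}$ and put $\theta=\beta^{-k}$. Let the product have $n$ vertices, and let $|S|\le\theta^2n/2$.

Call a copy of a factor *dense* if $S$ contains more than a $\theta$ fraction of it. A factor of order $n_i$ has at most $|S|/(\theta n_i)$ dense copies. So at most $|S|^2/(\theta^2n)\le|S|/2$ vertices lie in dense copies of both factors.

For one of the factors, at least a quarter of $S$ therefore lies in copies that are not dense. Spreading inside these disjoint copies gives $|N^k(S)|\ge\delta\beta^k|S|/4\ge\beta'^{\,k}|S|$.

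Iterating yields $|N^{jk}(S)|\ge\min\{\beta'^{\,jk}|S|,\theta^2n/2\}$ for every $S$. Rounding a radius down to a multiple of $k$ loses only a constant factor. ∎

**Proof of Lemma 7.** Let $\delta\le1$ be the spreading constant and put $\delta'=\delta/2$. Write $n_k=|N^k_{G'}(v)|$. As $n_K<\delta W$, spreading gives $n_k\ge\delta\beta^{k-i}n_i$ for $0\le i\le k\le K$.

For $1\le k\le K$, the expander property gives
$$|\ell(v,k)|\le\operatorname{vol}(\ell(v,k-1))\le\operatorname{vol}(N^{k-1}(v))=O(|\ell(v,k)|).$$
Since $n_{k-1}\le\operatorname{vol}(N^{k-1}(v))$, all these quantities are $\Theta(n_k)$. Define
$$\theta_k=\beta^{-k}\big(\operatorname{vol}(\ell(v,k))+M|\ell(v,k)|\big),$$
with $\theta_k=0$ for $k<0$. It follows that there is a constant $A$, independent of $M$, with
$$\theta_i\le A\theta_k\qquad\text{for }0\le i\le k<K.\tag{2}$$

Let $w_j=\binom Mj\beta^{-j}$, with $w_j=0$ outside $[0,M]$. In $G'\square\mathcal Q_M$, layer $k$ around a vertex over $v$ has volume $\beta^kU_k$, where $U_k=\sum_jw_j\theta_{k-j}$.

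Choose an integer $L$ with $\beta(1-2A/L)\ge b$. The ratio $w_{j+1}/w_j=(M-j)/((j+1)\beta)$ is decreasing, so $w$ is unimodal with mode $\mu=M/(\beta+1)+O(1)$. Within distance $L$ of $\mu$, this ratio tends to $1$ as $M\to\infty$. Fix $M$ so large that $\mu\ge L$ and $w_j\ge w_\mu/2$ for $\mu-L<j\le\mu$.

For $0\le k\le K-2$, consider
$$U_{k+1}-U_k=\sum_{j\ge-1}(w_{j+1}-w_j)\,\theta_{k-j}.$$
Only terms with $j\ge\mu$ can be negative. If $k<\mu$, they vanish. Otherwise their sum is at least $-w_\mu\theta^*$, where $\theta^*=\max_{i\le k-\mu}\theta_i$. In that case (2) gives
$$U_k\ge\sum_{\mu-L<j\le\mu}w_j\theta_{k-j}\ge\frac{L\,w_\mu\theta^*}{2A}.$$
In both cases $U_{k+1}\ge(1-2A/L)U_k$. The layer volumes thus grow by a factor of at least $b$. ∎

### A.2 Supplementary Remarks on the Examples

For a degree distribution, $\varphi(x)$ is the share of the total degree held by the top $x$ fraction of the vertices. Put $u_k=\ln(1/y_k)$, so that $u_k-u_{k-1}=\ln\Delta_k$.

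*Power law.* Here $u_k=\gamma^{-k}\ln2$ and $h=\lceil\log_{1/\gamma}\log_2n\rceil$. For $k\le(1-\eta)h$ we have
$$\log_{\Delta_k}(ny_k)=\frac{\gamma^k\log_2n-1}{1-\gamma}=\Omega(\gamma^{-\eta h})=\omega(h).$$
So the minimizer is $(1-o(1))h$, and $D\sim2h$.

*Log-normal.* Here $\varphi(x)=\Phi(\Phi^{-1}(x)+\lambda)$, where $\Phi$ is the standard normal distribution function. This gives $\ln\Delta_k\sim\lambda\sqrt{2u_k}$. Hence $u_k\sim\lambda^2k^2/2$ and $h\sim\sqrt{2\ln n}/\lambda$. For $k\sim\xi h$, the term in $D$ is asymptotic to $h\big(2\xi+\frac{1-\xi^2}{2\xi}\big)$, and for $k=o(h)$ it is $\omega(h)$. The minimum is $\sqrt3\,h$, attained at $\xi=1/\sqrt3$.

*Exponential.* Here $\varphi(x)=x\ln(e/x)$ and $\Delta_k=1+u_k$. Hence $u_k\sim k\ln k$ and $h\sim\ln n/\ln\ln n$. Taking $k=\lceil\eta h\rceil$ gives $D\le(1+2\eta+o(1))h$ for every fixed $\eta\in(0,1)$, so $D\sim h$.
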